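# Uniform Rates of Nearest Neighbor Density Estimates That Choose Among J Values of k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a density on $R^d$ in a Hölder class of order $\lambda=m+\beta$. Let $K$ be a bounded kernel with integral one, supported in the unit ball, whose translated and dilated level sets form a Vapnik–Chervonenkis class. If the moments of $K$ of orders $1,\dots,m$ vanish, the $k$-nearest neighbor estimate is known to converge uniformly on $R^d$ at the rate $(\log n/n)^{\lambda/(d+3\lambda)}$. Under the same moment condition, we show that choosing at each point among $J$ prescribed values of $k$ gives the almost sure uniform rate
$$(\log n/n)^{\lambda/\left(d+2\lambda+\lambda/(2^J-1)\right)}.$$
For each fixed $J$, no set of $J$ nonrandom values and no rule of choice does better on the class. The least number of values that gives the minimax rate is $(1+o(1))\log_2\log n$. For a single nonrandom $k$ we also find the best rate when the moment condition fails, and this corrects a published necessary and sufficient condition.

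## §1. Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a density $f$ on $R^d$. Write $S(x,a)$ for the closed ball with center $x$ and radius $a$, and $a_k(x)$ for the least $a$ such that $S(x,a)$ contains at least $k$ observations. The $k$-nearest neighbor estimate with kernel $K$ is
$$\hat f_k(x)=\frac1{n\,a_k^d(x)}\sum_{i=1}^nK\Big(\frac{x-X_i}{a_k(x)}\Big), \tag{1}$$
with the value $0$ if $a_k(x)=0$. For the uniform kernel it was introduced by Loftsgaarden and Quesenberry [1], and its strong uniform consistency is due to Devroye and Wagner [2]. Mack and Rosenblatt [3] studied its bias and variance for general kernels.

Rates over the whole space were first studied for $d=1$. For Lipschitz densities, Chen [4] obtained the rate $(\log\log n/n)^{1/6}$ and observed that $(\log\log n/n)^{1/4}$ cannot be reached. Yang and Chao [5] obtained $(\log n/n)^{\lambda/(1+3\lambda)}$ for smoothness $\lambda\le2$. Yang [6] treated all $d$ and all $\lambda=m+\beta$. His main theorem is that, for a suitable $k=k_n$,
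$$\sup_{x\in R^d}|\hat f_k(x)-f(x)|=O\Big(\Big(\frac{\log n}n\Big)^{\lambda/(d+3\lambda)}\Big)\quad\text{a.s.} \tag{2}$$
if the moments of $K$ of orders $1,\dots,m$ vanish. He also states that this moment condition is necessary.

The exponent in (2) is smaller than the minimax exponent $\lambda/(d+2\lambda)$, which fixed-bandwidth kernel estimates attain (see Stone [7]). Later uniform bounds for (1) with nonrandom $k$ are given in [8], [9] and [10]. In particular, Zhao and Lai [9] come within a logarithm of the minimax rate for $\lambda=2$ and $d\ge2$, assuming among other things that the derivatives of $f$ decay with $f$.

The loss in (2) comes from the need to treat all heights of $f$ at once. Roughly, at height $t$ the random error is $t\sqrt{\log n/k}$ and the bias is $(k/nt)^{\lambda/d}$, so one value of $k$ works well only on a limited range of heights. We therefore keep the estimate (1), but let the data choose $k$ at each point from a list of $J$ values. The best exponent turns out to be
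$$\frac{\lambda}{d+3\lambda},\qquad\frac{\lambda}{d+\frac73\lambda},\qquad\frac{\lambda}{d+\frac{15}7\lambda},\qquad\dots$$
for $J=1,2,3,\dots$. Thus two values already improve (2) by a power of $n$, for every $d$ and $\lambda$, with no further assumption on $f$. We also determine exactly which kernels of our class give (2). The necessity statement of [6] is false in general.

Our selection rule is of the type developed by Lepski and by Goldenshluger and Lepski (see [11]). Patschkowski and Rohde [12] use thresholds that depend on the height of the density for kernel estimates. Local choices of $k$ in regression and classification appear in [13] and [14]. The recursion defining our list has the same form as the minimax grid for batched bandits [15]. The contributions here are the exponents for $J\ge2$, their optimality against every rule of choice, and the classification of kernels. I have not found these in the literature.

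## §2. Assumptions and Main Results

We use multi-indices $\alpha$, with $[\alpha]=\alpha_1+\dots+\alpha_d$. Let $m\ge0$ be an integer, $0<\beta\le1$ and $\lambda=m+\beta$. For a $C^m$ function $g$, let $\|g\|_\lambda$ be the least number $M$ such that
$$|D^\alpha g(x)|\le M\quad([\alpha]\le m),\qquad |D^\alpha g(x)-D^\alpha g(y)|\le M\|x-y\|^\beta\quad([\alpha]=m)$$
for all $x,y$. Fix $M>0$, and let $\mathscr F$ be the class of densities with $\|f\|_\lambda\le M$. Every density considered in [6] lies in such a class.

Let $\mathscr S$ consist of all closed balls and all sets
$$\{y:K((x-y)/a)\ge t\},\qquad\{y:K((x-y)/a)\le-t\}\qquad(x\in R^d,\ a>0,\ t>0).$$

**Assumption 1.** $K$ is a Borel function with $K_0=\sup|K|<\infty$, $\int K=1$, and $K(u)=0$ for $\|u\|>1$. The class $\mathscr S$ has finite Vapnik–Chervonenkis dimension $v$.

In [6], conditions on the level surfaces of $K$ are imposed in order to get the last property (Lemmas 1 and 1′ there). We assume the property itself and do not require continuity. It holds, for example, if $K$ is a polynomial on a ball and zero outside it.

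The *order* $\ell$ of $K$ is the least $[\alpha]\ge1$ for which $\int u^\alpha K(u)\,du\ne0$. The moment condition of [6] reads $\ell>m$.

We now define the estimate. Put $A=8v+16$ and
$$w_k(x)=\frac{4K_0\sqrt{Ak\log n}}{n\,a_k^d(x)}.$$
Given integers $k_1\le\dots\le k_J$, let
$$\Delta_j(x)=w_{k_j}(x)+\max_{i\le j}\Big(|\hat f_{k_j}(x)-\hat f_{k_i}(x)|-w_{k_j}(x)-w_{k_i}(x)\Big)_+ .$$
Let $j(x)$ be the smallest index minimizing $\Delta_j(x)$, and set
$$\tilde f_n(x)=\hat f_{k_{j(x)}}(x). \tag{3}$$
Once the list is given, the rule uses neither $\lambda$ nor $M$. Define
$$\gamma_J=\frac{\lambda}{d+2\lambda+\lambda/(2^J-1)},\qquad r_{n,J}=\Big(\frac{\log n}n\Big)^{\gamma_J},\qquad \kappa_j=r_{n,J}^{-2(1-2^{-j})/(1-2^{-J})}\quad(j\ge0). \tag{4}$$

**Theorem 1.** *Suppose that Assumption 1 holds and $\ell>m$. There is a constant $C$, depending only on $d,\lambda,M,K$, with the following property. Let $f\in\mathscr F$, $n\ge3$ and $4A\log n\le k_1\le\dots\le k_J\le n$, and put $k_0=\log n$. Then, with probability at least $1-n^{-2}$,*
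$$\sup_{x\in R^d}|\tilde f_n(x)-f(x)|\le C\max\Big\{\sqrt{\frac{\log n}{k_J}},\ \max_{0\le j<J}\Big(\frac{k_{j+1}}n\sqrt{\frac{\log n}{k_j}}\Big)^{\lambda/(d+\lambda)}\Big\}. \tag{5}$$
*In particular, the list $k_j=\lceil\kappa_j\log n\rceil$, $1\le j\le J$, gives*
$$\sup_{x\in R^d}|\tilde f_n(x)-f(x)|=O(r_{n,J})\quad\text{a.s.} \tag{6}$$
*Here $J$ may depend on $n$.*

For $J=1$, (6) is (2), with the value of $k$ used in [6].

For a set $\Lambda\subset\{1,\dots,n\}$, put
$$E_n(\Lambda,f)=\sup_{x\in R^d}\ \min_{k\in\Lambda}|\hat f_k(x)-f(x)|.$$
This is a lower bound for the error of every rule that chooses $k\in\Lambda$ at each point, even a rule that knows $f$. Let $J_n^*=\log_2\log n-2\log_2\log\log n$.

**Theorem 2.** *Suppose that Assumption 1 holds. The order of $K$ is arbitrary.*

(a) *There are $c>0$ and $n_0$ such that, if $n\ge n_0$, $1\le J\le J_n^*$ and $\Lambda$ is a nonrandom set with at most $J$ elements, then some $f\in\mathscr F$ satisfies*
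$$P\{E_n(\Lambda,f)\ge c^Jr_{n,J}\}\ge1-2n^{-2}.$$

(b) *Let $J$ be fixed, let $\Lambda_n$ be nonrandom sets with at most $J$ elements, and let $0<\zeta_n=o(r_{n,J})$. Then there is one density $f\in\mathscr F$ for which $\limsup_n E_n(\Lambda_n,f)/\zeta_n=\infty$ a.s.*

Theorem 2 concerns choosing among the estimates (1). It makes no claim about other ways of combining them.

**Corollary.** *Suppose that Assumption 1 holds and $\ell>m$. With $J=\lceil\log_2\log n\rceil$, the estimate in (6) has the minimax rate $(\log n/n)^{\lambda/(d+2\lambda)}$. No rule choosing among at most $J_n^*$ nonrandom values attains this rate in probability uniformly over $\mathscr F$.*

We return to a single $k$ and drop the moment condition. Put $\lambda'=\min(\lambda,\ell+1)$ and
$$\theta=\begin{cases}\lambda/(d+\lambda),&\ell>m,\\[2pt] \ell/(d+\ell),&\ell\le m,\ \ell\text{ even},\\[2pt] \min\{\lambda'/(d+\lambda'),\ \ell/(d+\ell-1)\},&\ell\le m,\ \ell\text{ odd}.\end{cases}$$

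**Theorem 3.** *Suppose that Assumption 1 holds, and let $r_n=(\log n/n)^{\theta/(1+2\theta)}$.*

(a) *If $k=\lceil r_n^{-2}\log n\rceil$, then $\sup_x|\hat f_k(x)-f(x)|=O(r_n)$ a.s. for every $f\in\mathscr F$.*

(b) *For every nonrandom sequence $k_n$ and every $0<\zeta_n=o(r_n)$, some $f\in\mathscr F$ satisfies $\limsup_n\sup_x|\hat f_{k_n}(x)-f(x)|/\zeta_n=\infty$ a.s.*

(c) *There is a nonrandom sequence $k_n$ for which (2) holds for all $f\in\mathscr F$ if and only if*
$$\ell>m,\qquad\text{or}\qquad \ell=m\text{ is odd and }d\beta\le\lambda. \tag{7}$$

For example, let $d=2$, $m=\beta=1$ and $K(u)=(8/\pi)(1-4\|u-u_0\|^2)_+$ with $\|u_0\|=1/2$. This kernel satisfies Assumption 1A of [6] and has mean $u_0\ne0$, yet it gives (2). Hence Theorem 3 of [6] does not hold as stated.

## §3. The Proof of Theorems

Let $\mu$ be the law of $X_1$, $\mu_n$ the empirical measure, $V$ the volume of the unit ball, and $N=n/\log n$. Put
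$$f_a(x)=\int K(u)f(x-au)\,du .$$
Unless stated otherwise, the letter $C$ denotes constants depending only on $d,\lambda,M,K$. Suprema are taken over Borel families with finite-dimensional parameters, so they are measurable for the completed probability.

We use the relative deviation inequalities of Vapnik and Chervonenkis [16, Theorem 5.1]. If $s(\cdot)$ is the shatter function of $\mathscr S$, each of the statements
$$\mu(S)-\mu_n(S)\le\varepsilon\sqrt{\mu(S)}\quad\forall S\in\mathscr S,\qquad \mu_n(S)-\mu(S)\le\varepsilon\sqrt{\mu_n(S)}\quad\forall S\in\mathscr S \tag{8}$$
fails with probability at most $4s(2n)e^{-n\varepsilon^2/4}$. Let $\Omega_n$ be the event that both hold with $\varepsilon^2=A/N$. For $n\ge3$, Sauer's lemma gives $s(2n)\le(2n+1)^v\le n^{2v}$. Hence
$$P(\Omega_n^c)\le8n^{-4}\le n^{-2},$$
and almost surely $\Omega_n$ occurs for all large $n$.

**Lemma 1.** *On $\Omega_n$, for all $x$ and all $4A\log n\le k\le n$, the radius $a=a_k(x)$ is positive and*
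$$\frac k{2n}\le\mu(S(x,a))\le\frac{2k}n, \tag{9}$$
$$|\hat f_k(x)-f_a(x)|\le w_k(x)\le C\sqrt{\frac{\log n}k}\ \sup_{S(x,a)}f. \tag{10}$$

*Proof.* Let $p=k/n$, so that $\varepsilon\le\sqrt p/2$. By (8), if the larger of $\mu(S)$ and $\mu_n(S)$ is at least $p$, then the smaller is at least half the larger.

Since $\mu_n(S(x,a))\ge p$, we get $\mu(S(x,a))\ge p/2$, and so $a>0$. For $a'<a$ we have $\mu_n(S(x,a'))<p$, hence $\mu(S(x,a'))<2p$. Letting $a'\uparrow a$ proves (9). It follows that $\mu_n(S(x,a))\le4p$.

By (8), every $S\in\mathscr S$ contained in $S(x,a)$ therefore satisfies $|\mu_n(S)-\mu(S)|\le2\varepsilon\sqrt p$. The identity
$$K=\int_0^{K_0}\big(I_{\{K\ge t\}}-I_{\{K\le-t\}}\big)\,dt$$
now gives $|\hat f_k(x)-f_a(x)|\le4K_0\varepsilon\sqrt p/a^d=w_k(x)$. The last inequality in (10) follows from $p\le2Va^d\sup_{S(x,a)}f$. ∎

**Lemma 2.** *Let $f\in\mathscr F$, $x\in R^d$, $a>0$, and $\phi=a^{-d}\mu(S(x,a))+a^\lambda$.*

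(i) $\sup_{S(x,a)}f\le C\phi$.

(ii) *If $\ell>m$, then $|f_a(x)-f(x)|\le Ca^\lambda$.*

(iii) *If $\ell=m$ is odd, then $|f_a(x)-f(x)|\le Ca^\lambda+C\min\{a^m,(\phi^\beta a^\lambda)^{1/(1+\beta)}\}$.*

*Proof.* Let $P=P_0+\dots+P_m$ be the Taylor polynomial of $f$ at $x$, split into homogeneous parts. Then $|f(x+y)-P(y)|\le C\|y\|^\lambda$, which gives (ii).

Put $c_i=\max_{\|u\|=1}|P_i(u)|$. All norms on the polynomials of degree at most $m$ are equivalent, and $f\ge0$. Therefore
$$\sum_{i=0}^mc_ia^i\le C\int_{\|u\|\le1}|P(au)|\,du\le C\phi. \tag{11}$$
This gives (i).

In case (iii), $|f_a(x)-f(x)|\le C(a^\lambda+c_ma^m)$ and $c_m\le C$. Since $P_m$ is odd, there is a unit vector $u$ with $P_m(u)=-c_m$. For $b\ge a$, the inequality $f(x+bu)\ge0$ and (11) yield
$$c_mb^m\le\sum_{i<m}c_ib^i+Cb^\lambda\le C(b/a)^{m-1}\phi+Cb^\lambda .$$
Thus $c_ma^m\le C(a\phi/b+a^mb^\beta)$. Take $b=a(\phi/a^\lambda)^{1/(1+\beta)}$, which is at least $a$. Both terms then equal $(\phi^\beta a^\lambda)^{1/(1+\beta)}$. ∎

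**Lemma 3.** *Let $f\in\mathscr F$, $4A\log n\le k\le n$, and let $h>0$ satisfy $k/n\le h^{d+\lambda}$. On $\Omega_n$, at every $x$ with $a=a_k(x)>h$,*
$$f(x)+|f_a(x)|+w_k(x)\le Ch^\lambda .$$

*Proof.* By (9), $\mu(S(x,h))\le2h^{d+\lambda}$, so Lemma 2(i) gives $f(x)\le Ch^\lambda$. Each of $|f_a(x)|$ and $w_k(x)$ is at most $2K_0k/(na^d)\le2K_0h^\lambda$. ∎

The next lemma shows that several small values of $k$ fail together at some point. Its proof uses only the behavior of (1) under dilation, so the joint law of the estimates is not needed.

**Lemma 4.** *Suppose that $f$ equals a constant $\tau>0$ on each of $H$ disjoint balls $S(x_i,h)$. Let $k^*$ be a positive integer with $7k^*\le n\tau Vh^d$. Let $\Lambda\subset\{1,\dots,k^*\}$ have at most $J$ elements, and let $0<\delta\le\tau/(3J)$. Then*
$$P\Big\{\max_i\min_{k\in\Lambda}|\hat f_k(x_i)-\tau|\le\delta\Big\}\le e\sqrt n\,\exp\Big\{-\frac H{30J}\exp\Big(-\frac{18J^2k^*\delta^2}{\tau^2}\Big)\Big\}.$$

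*Proof.* Consider a homogeneous Poisson process on $R^d$ with intensity $\nu=n\tau$. Let $Y=(Y_1,\dots,Y_{k^*})$ be its $k^*$ points nearest to the origin, in order of distance. On $\{\|y_1\|<\dots<\|y_{k^*}\|\}$ the density of $Y$ is $\nu^{k^*}e^{-\Gamma(y)}$, where $\Gamma(y)=\nu V\|y_{k^*}\|^d$. The variable $\Gamma(Y)$ has mean and variance $k^*$. By Chebyshev's inequality, the set $B=\{\Gamma\le k^*+\sqrt{2k^*}\}$ has probability at least $1/2$.

Put
$$Z_k(y)=\frac1{n\|y_k\|^d}\sum_{i\le k}K\Big(\frac{-y_i}{\|y_k\|}\Big),\qquad G=\{y:|Z_k(y)-\tau|>\delta\text{ for all }k\in\Lambda\}.$$
The dilation $T_sy=e^{s/d}y$ satisfies $Z_k(T_sy)=e^{-s}Z_k(y)$. For fixed $y$ and $k$, the values of $s$ with $|Z_k(T_sy)-\tau|\le\delta$ lie in an interval of length
$$\log\frac{\tau+\delta}{\tau-\delta}<\sigma:=\frac{3\delta}\tau .$$
So each $k\in\Lambda$ excludes at most one of the $J+1$ values $0,\sigma,\dots,J\sigma$. For every $y$, at least one of these values has $T_sy\in G$. Consequently, for some $s$ among them, the set $B'=B\cap T_s^{-1}G$ has probability at least $1/(2J+2)$.

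We have $0\le s\le J\sigma\le1$. On $B$,
$$sk^*-(e^s-1)\Gamma\ge-k^*s^2-2s\sqrt{2k^*}\ge-2k^*s^2-2 .$$
A change of variables therefore gives
$$P\{Y\in T_sB'\}=E\big[I_{B'}(Y)\,e^{sk^*-(e^s-1)\Gamma(Y)}\big]\ge\frac1{30J}\exp\Big(-\frac{18J^2k^*\delta^2}{\tau^2}\Big)=:\pi_0 .$$
On $T_sB'$ we have $\Gamma\le e(1+\sqrt2)k^*\le7k^*$. Hence $P\{Y\in G,\ \|Y_{k^*}\|\le h\}\ge\pi_0$.

Now take a Poisson process with intensity $nf$. Call the $i$th ball *good* if it contains at least $k^*$ points and the $k^*$ points nearest to $x_i$, translated by $-x_i$, form an element of $G$. These events are independent, and each has probability at least $\pi_0$. So the probability that no ball is good is at most $e^{-H\pi_0}$.

Conditioned on having exactly $n$ points, the process is our sample. That condition has probability at least $1/(e\sqrt n)$. At the center of a good ball, every estimate with $k\in\Lambda$ differs from $\tau$ by more than $\delta$. The lemma follows. ∎

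We record the properties of the numbers (4). With $r=r_{n,J}$ and $\omega=r^{-1/(2^J-1)}$, direct substitution gives
$$\kappa_0=1,\qquad\kappa_J=r^{-2},\qquad \frac{\kappa_{j+1}}{\sqrt{\kappa_j}}=\kappa_1=Nr^{1+d/\lambda},\qquad \frac{\kappa_{j+1}}{\kappa_j}\ge\omega\quad(0\le j\le J). \tag{12}$$
Also $\kappa_1\ge1/r$ and $N^{-\lambda/(d+2\lambda)}\le r\le N^{-\lambda/(d+3\lambda)}$.

Fix a $C^\infty$ function $\psi$ with $I_{S(0,1)}\le\psi\le I_{S(0,2)}$. Then $\|\psi(\cdot/b)\|_\lambda\le\|\psi\|_\lambda\max(1,b^{-\lambda})$ for $b>0$. In particular, a wide, low multiple of $\psi$ can carry any prescribed mass with arbitrarily small norm.

**Lemma 5.** *For each $0<q<1$ there are $c(q)>0$ and $n_0(q)$ with the following property. Let $n\ge n_0(q)$ and $1\le J\le J_n^*$, and let $\Lambda$ have at most $J$ elements. Then there are a ball $U$ and a smooth function $g\ge0$ supported in $U$, with $\int g\le q$ and $\|g\|_\lambda\le q$, such that every density $f$ equal to $g$ on $U$ satisfies*
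$$P\{E_n(\Lambda,f)\ge c(q)^Jr_{n,J}\}\ge1-2n^{-2}.$$

*Proof.* **Constants.** Choose $L\ge5$ with $K_0V(8/L)^d\le1/4$. Put
$$\xi=\frac d{2(d+3\lambda)},\qquad b=\frac{3J}{\sqrt\xi},\qquad Q_i=2^{-d-1}q\,4^{-(d+2)i}\quad(0\le i\le J).$$
Let $\eta=c_0^J$, where $c_0=c_0(q)>0$ is so small that, for all $J\ge1$,
$$Vb\eta\le Q_J,\qquad 4VL^db\eta\le1,\qquad 3\|\psi\|_\lambda b\eta\le q. \tag{13}$$
For $J\le J_n^*$, the quantity $\log\omega$ is at least a positive constant times $(\log\log n)^2$, whereas $\log(b/\eta)=O(\log\log n)$. Hence, uniformly in such $J$,
$$\eta\omega\to\infty,\qquad b/\sqrt\omega\to0. \tag{14}$$
Below, $n$ is large, uniformly in $J$ and $\Lambda$.

**Two gaps in $\Lambda$.** The $J+1$ open intervals $(\kappa_j\log n,\kappa_{j+1}\log n)$, $0\le j\le J$, are disjoint. Fix $j$ such that the $j$th interval misses $\Lambda$.

The $J+1$ intervals $[2^{-d-1}nQ_i,\,2^{d+2}nQ_i]$ are also disjoint. Fix $Q=Q_i$ such that the corresponding interval misses $\Lambda$.

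**The function $g$.** Put
$$h=r^{1/\lambda},\qquad\rho=\eta r,\qquad t=b\rho\sqrt{\kappa_j},\qquad R=\Big(\frac Q{Vt}\Big)^{1/d}.$$
By (12) and (13), we have $\rho\le t\le b\eta$, $R\ge1$, and
$$nth^d=b\eta\,\kappa_{j+1}\log n. \tag{15}$$
Let $x_1,\dots,x_H$ be the points of the lattice $Lh\mathbb Z^d$ in $S(0,R/2)$. Their number is at least a positive constant times $h^{-d}$, and $h^{-d}\ge N^{2\xi}$. Define
$$g(y)=t\,\psi(y/R)+\rho\sum_{i=1}^H\psi\Big(\frac{y-x_i}h\Big),\qquad U=S\big(0,\,2R+(2K_0/t)^{1/d}\big).$$
The small bumps have disjoint supports inside $S(0,R)$. Thus $g\le2t$ everywhere, $g\ge t$ on $S(0,R)$, and $g=t+\rho$ on each $S(x_i,h)$. Moreover,
$$\int g\le2^{d+1}Q\le q,\qquad\|g\|_\lambda\le\|\psi\|_\lambda(t+2\eta)\le q .$$
Let $f$ be a density equal to $g$ on $U$. Each $k\in\Lambda$ falls into one of three cases.

**Case 1: $k\le\kappa_j\log n$.** Apply Lemma 4 to these values of $k$, with $\tau=t+\rho$, $\delta=\rho/2$ and $k^*=\lfloor\kappa_j\log n\rfloor$. By (12), (14) and (15),
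$$n\tau Vh^d\ge Vb\eta\omega k^*\ge7k^*.$$
Also $\delta/\tau\le1/(2b\sqrt{\kappa_j})\le1/(3J)$, and $18J^2k^*\delta^2/\tau^2\le(\xi/2)\log n$. The bound in Lemma 4 is therefore at most $e\sqrt n\exp(-n^\xi)\le n^{-2}$. Outside an event of this probability, there is one center $x_i$ at which all the estimates of Case 1 have error greater than $\rho/2$.

In the remaining cases $k\ge\kappa_{j+1}\log n\ge4A\log n$. We work on $\Omega_n$, at an arbitrary center $x_i$, and write $a=a_k(x_i)$.

**Case 2: $k\ge\kappa_{j+1}\log n$ and $k>2^{d+2}nQ$.** By (9), $\mu(S(x_i,a))>2^{d+1}Q\ge\mu(U)$. The ball is therefore not contained in $U$, and $a^d\ge2K_0/t$. It follows that $|\hat f_k(x_i)|\le K_0/a^d\le t/2$, so the error exceeds $\rho$.

**Case 3: $k\ge\kappa_{j+1}\log n$ and $k<2^{-d-1}nQ$.** Here
$$\mu(S(x_i,a))<2^{-d}Q\le\mu(S(x_i,R/2)),$$
so $a<R/2$ and $S(x_i,a)\subset S(0,R)$. By (9), (15) and (13),
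$$a^d\ge\frac k{4nVt}\ge\frac{h^d}{4Vb\eta}\ge(Lh)^d .$$
The number of bumps meeting $S(x_i,a)$ is at most $(2(a+2h)/(Lh)+1)^d\le(4a/(Lh))^d$. Each has mass at most $\rho V(2h)^d$. Since $\int K=1$,
$$|f_a(x_i)-t|\le K_0V(8/L)^d\rho\le\rho/4 .$$
By (10), (12) and (14),
$$w_k(x_i)\le Ct/\sqrt{\kappa_{j+1}}\le Cb\rho/\sqrt\omega\le\rho/4 .$$
Hence $\hat f_k(x_i)\le t+\rho/2=f(x_i)-\rho/2$.

Combining the cases, with probability at least $1-2n^{-2}$ there is a center at which every $k\in\Lambda$ has error at least $\rho/2=c_0^Jr/2$. Take $c(q)=c_0/2$. ∎

**Proof of Theorem 1.** Work on $\Omega_n$ and fix $x$. Write $a_j$, $w_j$, $\hat f_j$ for the quantities at $x$ that belong to $k_j$. Put
$$B_j=\max_{i\le j}|f_{a_i}(x)-f(x)|.$$
By (10), $\Delta_j\le w_j+2B_j$.

Let $j^*=j(x)$. If $j^*\ge j$, then $|\hat f_{j^*}-\hat f_j|\le\Delta_{j^*}+w_j$. If $j^*<j$, then $|\hat f_{j^*}-\hat f_j|\le\Delta_j+w_{j^*}$. Both bounds are at most $2\Delta_j$, because $w_i\le\Delta_i$ for all $i$ and $\Delta_{j^*}\le\Delta_j$. Therefore
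$$|\tilde f_n(x)-f(x)|\le3w_j+5B_j\qquad\text{for every }j. \tag{16}$$

Denote the maximum in (5) by $h^\lambda$. Then
$$\sqrt{\frac{\log n}{k_J}}\le h^\lambda,\qquad\frac{k_{j+1}}n\sqrt{\frac{\log n}{k_j}}\le h^{d+\lambda}\quad(0\le j<J). \tag{17}$$
In particular $k_1/n\le h^{d+\lambda}$. If $a_1>h$, Lemma 3 gives $w_1+B_1\le Ch^\lambda$.

Otherwise let $j$ be the largest index with $a_j\le h$. Lemma 2(ii) gives $B_j\le Ch^\lambda$. If $j=J$, then (10), (17) and $f\le M$ give $w_j\le Ch^\lambda$. If $j<J$, then $a_{j+1}>h$, so $\mu(S(x,h))\le2k_{j+1}/n$ by (9). Applying Lemma 2(i) at radius $h$, together with (10) and (17), we get
$$w_j\le C\sqrt{\frac{\log n}{k_j}}\Big(\frac{k_{j+1}}{nh^d}+h^\lambda\Big)\le Ch^\lambda .$$
In every case, (16) proves (5).

The list $k_j=\lceil\kappa_j\log n\rceil$ lies in $[4A\log n,n]$ for all large $n$, uniformly in $J$. By (12), the maximum in (5) is then at most $2r_{n,J}$. The Borel–Cantelli lemma gives (6). ∎

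**Proof of Theorem 2.** Let $q_0=\min(1,M)/2$. For (a), apply Lemma 5 with $q=q_0$. Complete $g$ to a member of $\mathscr F$ by adding a wide, low multiple of $\psi$ supported outside $U$.

For (b), put $q_i=2^{-i}q_0$ for $i\ge1$. Choose increasing integers $n_i\ge n_0(q_i)$ such that
$$J\le J^*_{n_i},\qquad c(q_i)^Jr_{n_i,J}\ge i\,\zeta_{n_i}.$$
Let $g_i$ and $U_i$ be given by Lemma 5 for $q_i$, $n_i$ and $\Lambda_{n_i}$. The conclusion of that lemma is invariant under translation, so we may place the $U_i$ disjointly in one half-space.

The sum $\sum g_i$ has mass and norm at most $q_0$. Complete it to a density $f\in\mathscr F$ by a bump in the opposite half-space. Then $f=g_i$ on $U_i$ for every $i$. By the Borel–Cantelli lemma, almost surely $E_{n_i}(\Lambda_{n_i},f)\ge i\,\zeta_{n_i}$ for all large $i$. ∎

**Proof of the Corollary.** Put $\gamma_\infty=\lambda/(d+2\lambda)$. Since $\gamma_\infty-\gamma_J=\gamma_J\gamma_\infty/(2^J-1)$, we have
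$$\log\big(r_{n,J}/N^{-\gamma_\infty}\big)\asymp2^{-J}\log n$$
uniformly in $J$. This is bounded for $J\ge\log_2\log n$, which proves the first assertion.

For $J\le J_n^*$ it is at least a positive constant times $(\log\log n)^2$, while $J\log(1/c)=O(\log\log n)$. Thus $c^Jr_{n,J}/N^{-\gamma_\infty}\to\infty$, and Theorem 2(a) proves the second assertion. ∎

**Proof of Theorem 3.** Write $p=k/n$ and $a=a_k(x)$. Note that $\theta\le\lambda/(d+\lambda)<1$ and $(r_n^{-2}/N)^\theta=r_n$.

(a) If $\ell>m$, this is Theorem 1 with $J=1$. If $\ell\le m$ is even, then $f$ lies in a Hölder class of order $\ell=(\ell-1)+1$, and Theorem 1 applies to that class.

Let $\ell\le m$ be odd. Replacing $\lambda$ by $\lambda'$ leaves $\theta$ unchanged, so we may assume $\ell=m$. Work on $\Omega_n$ and put $h=p^{1/(d+\lambda)}$. Then $h^\lambda\le p^\theta\le2r_n$. If $a>h$, Lemma 3 and (10) bound the error by $Ch^\lambda$.

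If $a\le h$, then $w_k(x)\le Cr_n$ by (10), and the number $\phi$ of Lemma 2 is at most $3p/a^d$. Hence
$$|f_a(x)-f(x)|\le Ch^\lambda+C\min\big\{a^m,\ (p^\beta a^{\lambda-d\beta})^{1/(1+\beta)}\big\}.$$
If $d\beta\le\lambda$, the second entry of the minimum is at most its value at $a=h$, which is $h^\lambda$. If $d\beta>\lambda$, the first entry increases in $a$, the second decreases, and they agree at $a=p^{1/(d+m-1)}$. The minimum is then at most $p^{m/(d+m-1)}\le p^\theta$. This proves (a).

(b) If $\theta=\lambda/(d+\lambda)$, use Theorem 2(b) with $J=1$. Assume therefore that $\theta<\lambda/(d+\lambda)$, so that $\ell\le m$.

For any polynomial $P$ that is nonnegative on $S(0,1)$, some $f\in\mathscr F$ equals a positive multiple of $P$ near $0$. Indeed, take a small multiple of $P(y)\psi(2y)$ and add a distant bump. After passing to a subsequence, one of the following three cases holds. In each we find $f$ whose error is, almost surely and eventually along the subsequence, at least a positive constant times $r_n$.

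*First, suppose $k_n\le k^*:=\lceil C_1r_n^{-2}\log n\rceil$ for a constant $C_1$.* Take $f$ equal to a constant $\tau>0$ near $0$, and define $h$ by $n\tau Vh^d=7k^*$. Then $h^{-d}\asymp N^{1/(1+2\theta)}\ge N^{1/3}$, and a fixed neighborhood of $0$ contains $H\asymp h^{-d}$ disjoint balls of radius $h$.

Apply Lemma 4 with $J=1$ and $\delta=c_1r_n$, where $c_1$ is so small that $18k^*\delta^2/\tau^2\le(\log n)/6$. The resulting probabilities are summable, so the error eventually exceeds $c_1r_n$.

*Second, suppose $p\ge p_0>0$.* Choose $f\in\mathscr F$ with $f(0)>0$ and $\mu(S(0,R))<p_0/2$, where $R^d=2K_0/f(0)$. A small bump at $0$ together with a distant bump will do. By (9), $a_k(0)>R$ on $\Omega_n$ for large $n$. Thus $|\hat f_k(0)|\le f(0)/2$.

*Third, suppose $p\to0$ and $k_nr_n^2/\log n\to\infty$.* Then $p^\theta/r_n\to\infty$, and $w_k=o(r_n)$ uniformly on $\Omega_n$. It suffices to find $f$ and points $x$ at which $|f_a(x)-f(x)|$ is at least a positive constant times $p^\theta$ on $\Omega_n$.

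The $\ell$th powers of linear forms span the homogeneous polynomials of degree $\ell$. So there is a unit vector $e$ for which the numbers $m_i=\int(-e\cdot u)^iK(u)\,du$ satisfy $m_\ell\ne0$. Also $m_0=1$, and $m_i=0$ for $0<i<\ell$. In each construction below, (9) forces $a\to0$, so only the form of $f$ near $0$ matters.

- If $\ell$ is even, take $f(y)=c(e\cdot y)^\ell$ near $0$, and $x=0$. By (9), $a^{d+\ell}\asymp p$. The bias is $cm_\ell a^\ell$, of order $p^\theta$.

- If $\ell$ is odd and $\theta=\ell/(d+\ell-1)$, take $f(y)=c(e\cdot y)^{\ell-1}(1+e\cdot y)$ near $0$, and $x=0$. Now $a^{d+\ell-1}\asymp p$. The bias is again $cm_\ell a^\ell$, of order $p^\theta$.

- Otherwise $\ell$ is odd and $\theta=(\ell+1)/(d+\ell+1)$. Take $f(y)=c(e\cdot y)^{\ell+1}$ near $0$, and $x=ze$, where $|z|=p^{1/(d+\ell+1)}$ and $zm_\ell m_{\ell+1}\ge0$. Since $\mu(S(x,a))\asymp a^d(|z|+a)^{\ell+1}$, (9) gives $a\asymp|z|$. The bias is
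$$c\big((\ell+1)z\,m_\ell a^\ell+m_{\ell+1}a^{\ell+1}\big).$$
Its two terms do not have opposite signs, so it has order $|z|^{\ell+1}=p^\theta$.

This proves (b).

(c) By (a) and (b), the rate (2) is attainable exactly when $\theta=\lambda/(d+\lambda)$. For $\ell\le m$, this requires that $\ell$ be odd and $\lambda'=\lambda$, which forces $\ell=m$. It also requires $m/(d+m-1)\ge\lambda/(d+\lambda)$, which is equivalent to $d\beta\le\lambda$. Conversely, these conditions give $\theta=\lambda/(d+\lambda)$. This is (7). ∎

## References

[1] Loftsgaarden, D. O. & Quesenberry, C. P., A nonparametric estimate of a multivariate density function, *Ann. Math. Statist.*, **36** (1965), 1049–1051.

[2] Devroye, L. P. & Wagner, T. J., The strong uniform consistency of nearest neighbor density estimates, *Ann. Statist.*, **5** (1977), 536–540.

[3] Mack, Y. P. & Rosenblatt, M., Multivariate k-nearest neighbor density estimates, *J. Multivariate Anal.*, **9** (1979), 1–15.

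[4] Chen Xiru, The rate of convergence of nearest neighbor estimate, *Scientia Sinica*, **12** (1981), 1419; as reported in [6].

[5] Yang Zhenhai & Chao Linchen, Uniform strong convergence rate of nearest neighbor density estimation, *Chin. Ann. of Math.*, **5B**:3 (1984), 325–332.

[6] Yang Zhenhai, Convergence rate of multivariate K-nearest neighbor density estimates, *Chin. Ann. of Math.*, **11B**:4 (1990), 536–545.

[7] Stone, C. J., Optimal uniform rate of convergence for nonparametric estimators of a density function or its derivatives, in *Recent Advances in Statistics*, Academic Press, New York, 1983.

[8] Dasgupta, S. & Kpotufe, S., Optimal rates for k-NN density and mode estimation, *Advances in Neural Information Processing Systems*, **27** (2014).

[9] Zhao, P. & Lai, L., Analysis of KNN density estimation, *IEEE Trans. Inform. Theory*, **68** (2022); arXiv:2010.00438.

[10] Bengono Mintogo, L., Nkou, E. de D. & Nkiet, G. M., Rates of strong uniform consistency for the k-nearest neighbors kernel estimators of density and regression function, *C. R. Math.*, **363** (2025), 1035–1046.

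[11] Goldenshluger, A. & Lepski, O., On adaptive minimax density estimation on $R^d$, *Probab. Theory Related Fields*, **159** (2014), 479–543.

[12] Patschkowski, T. & Rohde, A., Adaptation to lowest density regions with application to support recovery, *Ann. Statist.*, **44** (2016), 255–287.

[13] Kpotufe, S., k-NN regression adapts to local intrinsic dimension, *Advances in Neural Information Processing Systems*, **24** (2011).

[14] Balsubramani, A., Dasgupta, S., Freund, Y. & Moran, S., An adaptive nearest neighbor rule for classification, *Advances in Neural Information Processing Systems*, **32** (2019).

[15] Perchet, V., Rigollet, P., Chassang, S. & Snowberg, E., Batched bandit problems, *Ann. Statist.*, **44** (2016), 660–681.

[16] Boucheron, S., Bousquet, O. & Lugosi, G., Theory of classification: a survey of some recent advances, *ESAIM Probab. Stat.*, **9** (2005), 323–375.
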